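# The Price of Consecutive Samples in Federated Online Restless Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restless multi-armed bandits (RMABs) model channel access when a channel's state is seen only while it is sensed. Many learning algorithms, including the federated algorithm FedTSWI, estimate the dynamics only from two consecutive observations of the same channel. This paper determines the cost of that restriction. Suppose that $M\le T$ agents each sense $K\le N-2$ out of $N$ two-state channels for $T$ slots, following policies chosen by a server. If the server sees only consecutive samples, the minimax regret per agent is $\tilde\Theta(T^{2/3}M^{-1/3})$, however often the parties communicate. If it is also told the total throughput at most $\sqrt T$ times, the minimax regret falls to $\tilde\Theta(\sqrt{T/M})$, the rate attainable with all raw data. Both statements are for fixed $N$. Finally, we give three channels on which the Whittle index policy is exactly optimal, yet FedTSWI has linear regret for every number of agents.

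## I. Introduction

In cooperative spectrum access, several secondary users pool their experience to learn which licensed channels are worth sensing. Each channel evolves as a Markov chain whether or not it is sensed, so each user faces a partially observed RMAB [2]. Tong *et al.* [1] proposed a federated framework for this task. Agents execute a policy sent by a server and return counts, from which the server updates its estimate of the dynamics.

The messages are short because a sample is treated as valid only when a channel is sensed in two consecutive slots. Such a sample is a Bernoulli trial for one transition probability, whereas observations further apart depend on a power of the transition matrix. The same convention is common for a single agent [3]–[5]. The analysis in [1] charges only a constant factor for it.

However, a good policy may use a channel often without ever sensing it twice in a row. We therefore ask: *what is the best regret of a server that sees only consecutive samples, and how little must be added to its messages to remove the loss?* We prove three results.

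1. Consecutive samples give minimax regret $\tilde\Theta(T^{2/3}M^{-1/3})$ (Theorem 1). The restriction worsens both the exponent of $T$ and the gain from cooperation. For general finite-state arms, no fixed window of lags removes the lower bound.
2. Adding one scalar, the agents' total throughput, gives $\tilde\Theta(\sqrt{T/M})$ (Theorem 2).
3. FedTSWI can have regret $\Omega(T)$, with a constant independent of $M$ (Theorem 3).

The main difficulty in the lower bound is that unreported samples still influence actions. A server can make agents signal their observations through the timing of consecutive samples, and can use the ages of observations as memory. We construct channels that make signals costly and erase this memory regularly. In the upper bound, the difficulty is to search a very large policy space using only total rewards. We show that the rewards of all policies are close to a single low-dimensional space of polynomials in the dynamics.

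### A. Related Work

Filippi *et al.* [3] and Wang *et al.* [4] obtained $\tilde O(T^{2/3})$ regret by estimating from consecutive samples and then committing to a policy. The latter authors attribute their exponent to the unused interleaved observations. Barak *et al.* [5] use consecutive samples to obtain gap-dependent logarithmic regret against the myopic policy. We know of no earlier lower bound specific to such learners. Ours is a worst-case bound, and it uses a negatively correlated channel, which the model of [4] excludes.

With observations at all lags, Ortner *et al.* [6] obtained $\tilde O(\sqrt T)$ regret and an $\Omega(\sqrt T)$ lower bound. Jung *et al.* [7] proved a Bayesian counterpart of the upper bound. Zhuo *et al.* [8] studied episodic Markov decision processes in which only the aggregate reward is seen, and showed that exponential dependence on the episode length is then unavoidable. Our episodes have length about $\sqrt{MT}$, so we need the structure of the channels.

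The exponent $2/3$ is familiar from partial monitoring and paid observations [9], [10]. Our memory-erasing patterns are synchronizing words in the sense of automata theory. Our algorithm uses optimism with elimination, as in [11], and counts its epochs by an eluder-type determinant argument [12].

**Table I. Regret guarantees, up to logarithms, under each work's assumptions.**

| Work | Data used for learning | Upper bound | Lower bound |
|---|---|---|---|
| [3], [4] | consecutive samples | $T^{2/3}$ | – |
| [6] | samples at all lags | $\sqrt T$ | $\sqrt T$ |
| Theorem 1 | consecutive samples | $T^{2/3}M^{-1/3}$ | $T^{2/3}M^{-1/3}$ |
| Theorem 2, Remark 2 | consecutive samples and throughput | $\sqrt{T/M}$ | $\sqrt{T/M}$ |

### B. Organization

Section II defines the problem. Section III treats consecutive samples, and Section IV adds the throughput. Section V studies FedTSWI, and Section VI concludes. All proofs are in the appendices.

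## II. System Model and Problem Statement

### A. System Model

Agent $m\in\{1,\dots,M\}$ faces channels with states $X^n_{m,t}\in\{0,1\}$, $n=1,\dots,N$, where $1$ is good and $0$ is bad. These $MN$ processes are independent stationary Markov chains. At every agent, channel $n$ moves from state $s$ to state $1$ with unknown probability $\theta^n_{s1}$.

In slot $t$, agent $m$ senses a set $A_{m,t}$ of $K<N$ channels, observes their states, and earns $\sum_{n\in A_{m,t}}\nu_nX^n_{m,t}$. The rates $\nu_n\in[0,1]$ are known. For a known $\gamma\in(0,1/4]$, the dynamics lie in
$$\Theta_\gamma=\{\theta:\ \theta^n_{01}\ge\gamma,\ \ \theta^n_{11}\le1-\gamma,\ \ |\theta^n_{11}-\theta^n_{01}|\le1-\gamma\ \text{ for all }n\}.$$
Throughout, $\Lambda=2\ln(3NMT)$.

The *information state* $Z_{m,t}$ records, for each channel, the last slot before $t$ in which agent $m$ sensed it and the state then seen. Given the agent's history, its channels are independent. Their probabilities of being good, called the *beliefs*, are determined by $Z_{m,t}$, $t$ and $\theta$.

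### B. Protocols and Regret

As in [1], learning takes place at the server and the agents execute policies.

**Definition 1 (Protocol).** Before each slot, the server gives each agent a possibly randomized rule mapping $Z_{m,t}$ to $A_{m,t}$. Rules may differ between agents and may depend on everything reported to the server so far.

**Definition 2 (Lag-$w$ protocol).** In a lag-$w$ protocol, the server receives $(m,n,t',t,X^n_{m,t'},X^n_{m,t})$ whenever agent $m$ senses channel $n$ in slots $t'<t\le t'+w$. It receives nothing else. A *consecutive-sample protocol* is a lag-1 protocol.

This class includes every method that computes beliefs or indices from counts of one-step transitions. It also allows time stamps and communication in every slot. It does not include agents that run their own learning algorithms on their full histories.

**Definition 3 (Regret).** Let $V_T(\theta)$ be the largest expected reward in $T$ slots of one agent that knows $\theta$, over all history-dependent policies. The regret per agent is
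$$\mathrm{Reg}(T)=V_T(\theta)-\frac1M\,\mathbb E\sum_{m=1}^M\sum_{t=1}^T\sum_{n\in A_{m,t}}\nu_nX^n_{m,t}.$$

The regret is nonnegative, because other agents' channels only supply independent randomness. Minimax regret refers to the worst case over the rates and over $\Theta_\gamma$.

### C. Planning and Estimation

The upper bounds use two facts of a standard kind; compare [3], [4].

**Lemma 1.** *Each $\theta\in\Theta_\gamma$ has a gain $\rho(\theta)\in[0,K]$ and a deterministic belief-based policy $\pi_\theta$ with the following properties. First, $V_T(\theta)\le T\rho(\theta)+N/\gamma$. Second, let $\theta'\in\Theta_\gamma$ satisfy $\|\theta'-\theta\|_\infty\le\epsilon$. Run $\pi_{\theta'}$ for $j$ slots from any information state, computing beliefs under $\theta'$, while the true dynamics are $\theta$. Then the reward equals*
$$j\rho(\theta')+D_j+Q_j,\qquad |D_j|\le N/\gamma+jK\epsilon/\gamma^2,\tag{1}$$
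*where $Q_j$ is a mean-zero martingale with increments bounded by $K/\gamma$. Moreover, $|\rho(\theta')-\rho(\theta)|\le K\epsilon/\gamma^2$.*

*Proof.* See Appendix A. ∎

Write $\phi(\theta)=\arcsin\sqrt\theta$ coordinatewise. A *warm-up with accuracy* $\epsilon\in(0,1]$ covers the channels by $\lceil N/K\rceil$ sets of size $K$. All agents sense each set for $\tau+1$ slots, where $\tau=2\lceil8\Lambda/(\gamma M\epsilon^2)\rceil$. From the pooled transition frequencies $\hat\theta$, the server forms
$$\mathcal C=\{\theta'\in\Theta_\gamma:\ \|\phi(\theta')-\phi(\hat\theta)\|_\infty\le\epsilon/2\}.$$
The warm-up forgoes at most $2N(\tau+1)$ reward per agent. If it does not fit within $T$ slots, this number already bounds the regret, so we assume that it fits.

**Lemma 2.** *With probability at least $1-1/T$, we have $\theta\in\mathcal C$. In that case every $\theta'\in\mathcal C$ satisfies $\|\theta'-\theta\|_\infty\le\|\phi(\theta')-\phi(\theta)\|_\infty\le\epsilon$.*

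*Proof.* See Appendix A. ∎

## III. The Minimax Regret of Consecutive Samples

### A. Matching Regret Bounds

**Theorem 1.** *Fix $1\le K\le N-2$.*

*(i) There are rates and constants $c,C>0$ such that, for all $M$ and $T$, every consecutive-sample protocol satisfies*
$$\mathrm{Reg}(T)\ge c\,T^{2/3}M^{-1/3}\Lambda^{-2/3}-C\tag{2}$$
*for some $\theta\in\Theta_{1/4}$.*

*(ii) For each fixed $w$, the bound (2) holds for all lag-$w$ protocols if one channel may be a Markov arm with $w+1$ states and known state rewards. The constants then depend on $w$.*

*(iii) For all rates, some consecutive-sample protocol has $\mathrm{Reg}(T)=O\big(N\gamma^{-2}(1+\Lambda T^{2/3}M^{-1/3})\big)$ on all of $\Theta_\gamma$.*

*Proof.* See Appendix B. ∎

### B. The Hard Instance

For $N=3$, $K=1$ and $w=1$, the proof uses the following channels.

| Channel | $\theta_{01}$ | $\theta_{11}$ | Rate |
|---|---|---|---|
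| 1 | $1/2$ | $0$ | $1$ |
| 2 | $1/4$ | $3/4$ | $1/4$ |
| 3 | $5/11\pm\delta$ | $5/11\pm\delta$ | $1/4$ |

Channel 3 is memoryless, and only the sign in its row is unknown. Channel 1 should be sensed in every slot except directly after it was good. This leaves only isolated slots for channels 2 and 3, so each consecutive sample of channel 3 costs a constant.

At $\delta=0$, channels 2 and 3 are tied when channel 2 was seen bad three slots ago. Breaking this tie wrongly costs order $\delta T$, while learning the sign costs about $\delta^{-2}/M$ per agent.

**Remark 1.** The correlation of channel 2 is what limits signaling. It forces a near-optimal agent to alternate between channels 2 and 3, which overwrites the information state. A costly action can then depend on only $O(\Lambda)$ recent observations of channel 3.

## IV. The Federated Throughput Elimination Algorithm

We now let the server also request the sum, over all agents, of the rewards earned in specified slots. After the warm-up, this scalar is its only feedback.

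### A. Algorithm Description

Assume $M\le T$ and choose an integer $k\ge1$. Set
$$L=\lceil\sqrt{MT}\rceil,\qquad B=\lceil\sqrt T\rceil,\qquad H=\lceil\Lambda/\gamma\rceil,\qquad d=\binom{2N+k}{k},$$
$$q=\tfrac12(MT)^{-1/(2k+2)},\qquad \epsilon=\frac{q}{\sqrt{N(H+L)}},\qquad J=\lfloor d\log_2(1+T^4)\rfloor+1,$$
$$\alpha=9N\gamma^{-2}\sqrt{T\Lambda/M},\qquad \beta=3\alpha(1+\sqrt J).$$

A *block* for $\theta'$ consists of $H$ idle slots followed by $L$ working slots. In idle slots, agents sense a fixed set and ignore the results. In working slots, they run $\pi_{\theta'}$, starting as if every channel had been seen bad $H$ slots earlier.

In the *ideal model*, this starting assumption is true: at the first working slot of each block, every state is drawn afresh from its $H$-step law from state $0$. Let $F_t(\theta';\theta'')$ be an agent's expected reward in the first $t$ working slots of repeated blocks for $\theta'$, in the ideal model with dynamics $\theta''$.

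**Algorithm 1: Federated Throughput Elimination (FedTE)**

1. Run the warm-up with accuracy $\epsilon$ and form $\mathcal C$.
2. *Policy improvement.* Start an epoch. Choose $\theta'\in\arg\max_{\mathcal C}\rho$ and broadcast it.
3. *Policy evaluation.* All agents repeat blocks for $\theta'$. Let $\bar R_t$ be their total reward in the epoch's first $t$ working slots, divided by $M$. The server receives $\bar R_t$ at $t=B,2B,\dots$.
4. *Elimination.* At the first report with $\bar R_t<t\rho(\theta')-\beta$, end the epoch. Delete from $\mathcal C$ every $\theta''$ with $|F_t(\theta';\theta'')-\bar R_t|>\alpha$, and return to step 2.

The algorithm stops at slot $T$. If $\mathcal C$ becomes empty, it acts arbitrarily. Each agent uploads $4N$ counts once and at most $\sqrt T$ scalars afterwards. The server needs only the sums of these messages over agents.

### B. A Regret Upper Bound

**Theorem 2.** *For all $K<N$, $M\le T$, $k\ge1$, all rates and all $\theta\in\Theta_\gamma$, FedTE satisfies*
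$$\mathrm{Reg}(T)\le C\,N^2\gamma^{-2}\Lambda^2\left[(MT)^{\frac1{k+1}}+\binom{2N+k}{k}^{3/2}\right]\sqrt{\frac TM},$$
*where $C$ is an absolute constant.*

*Proof.* See Appendix C. ∎

**Remark 2.** For fixed $N$ and $\gamma$, the choice $k=\lceil\Lambda\rceil$ gives regret $O(\Lambda^{3N+2}\sqrt{T/M})$. Even a server that sees every state has minimax regret $\Omega(\sqrt{T/M})$, by the usual two-point argument. Take memoryless unit-rate channels: $K-1$ with mean $3/4$, one with mean $1/2$, one with mean $1/2\pm c/\sqrt{MT}$, and the rest with mean $1/4$. For small $c$, the sign is misjudged with constant probability in every slot.

**Remark 3.** For constant $k$, the bound is polynomial in $N$. Thus every exponent of $T$ above $1/2$ is attainable with polynomial dependence on the number of channels.

## V. Case Study: The FedTSWI Algorithm

We consider the Beta–Bernoulli form of FedTSWI [1, Sec. V] with uniform priors. We read its counts as counts of one-step transitions, in keeping with its requirement of two consecutive selections.

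At the start of each episode, the server independently draws
$$\hat\theta^n_{s1}\sim\mathrm{Beta}\big(1+\#^n(s\to1),\ 1+\#^n(s\to0)\big),$$
where the counts pool all consecutive samples. Agents update their beliefs with $\hat\theta$ and sense the channels with the largest Whittle indices. Each episode is planned to be one slot longer than the previous one. It is cut short if one of finitely many visit counters exceeds $2^M$ times its value at the start of the episode.

**Theorem 3.** *Let $N=3$ and $K=1$. Let channel 1 have $(\theta_{01},\theta_{11})=(1/2,0)$ and rate $1$. Let channels 2 and 3 be memoryless with means $3/4$ and $1/4$ and common rate $\nu$. There are absolute constants $\nu,c>0$ for which the Whittle index policy with known dynamics is optimal, while FedTSWI satisfies*
$$\liminf_{T\to\infty}\mathrm{Reg}(T)/T\ge c\qquad\text{for every }M.$$

*Proof.* See Appendix D. ∎

**Remark 4.** When the Whittle policy is optimal, [1, Theorem 1] asserts regret $O(\sqrt{T\log T})$. Under the reading above, Theorem 3 shows that this fails as a guarantee for fixed dynamics. The proof in [1] assumes that an arm yields samples at rate $K/N$. Here, with probability bounded away from zero, channels 2 and 3 never yield one.

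## VI. Conclusions and Future Works

Restricting a federated RMAB server to consecutive samples raises the minimax regret from $\tilde\Theta(\sqrt{T/M})$ to $\tilde\Theta(T^{2/3}M^{-1/3})$. Reporting the total throughput removes this loss without revealing any further individual observation.

Three questions remain open. The lower bound does not cover $N=K+1$. The power of the logarithm in Remark 2 grows with $N$, and we do not know whether this is necessary. Finally, FedTE assumes exact planning and optimization over $\mathcal C$, and we make no claim of computational efficiency.

## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1.* We first show by induction on the horizon that every finite-horizon value function, discounted or not, is $1/\gamma$-Lipschitz in each belief $b_n$. Fix the first action.

- If channel $n$ is not sensed, its belief update contracts by $1-\gamma$.
- If it is sensed, the action value is affine in $b_n$, with slope at most $1+(1-\gamma)/\gamma=1/\gamma$ in absolute value.

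Maximizing over actions preserves the bound. Let the horizon tend to infinity and then the discount factor tend to one. The Arzelà–Ascoli theorem gives a number $\rho(\theta)$ and a function $h_\theta$ with the same Lipschitz bound such that
$$\rho(\theta)+h_\theta(b)=\max_A\ \mathbb E_\theta\big[\text{reward}+h_\theta(b^+)\mid b,A\big],$$
where $b^+$ is the next belief vector. Let $\pi_\theta$ attain the maximum. The span of $h_\theta$ is at most $N/\gamma$, so telescoping bounds $V_T(\theta)$.

Now run $\pi_{\theta'}$ under $\theta$. By contraction, the beliefs under $\theta$ and $\theta'$ differ by at most $\epsilon/\gamma$ per channel. Changing one observed bit changes $\text{reward}+h_{\theta'}(b^+)$ by at most $1/\gamma$. This quantity therefore has range at most $K/\gamma$, and its true conditional mean is within $K\epsilon/\gamma^2$ of $\rho(\theta')+h_{\theta'}(b)$. Telescoping gives (1).

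Taking expectations and letting $j\to\infty$ gives $\rho(\theta)\ge\rho(\theta')-K\epsilon/\gamma^2$. The last claim follows by symmetry. ∎

*Lemma 2.* Fix a channel and a state $s$. Given the past, any two consecutive slots contain $s$ with probability at least $\gamma$. The number of samples starting from $s$ therefore dominates a $\mathrm{Bin}(M\tau/2,\gamma)$ variable. By Chernoff's bound, it is below $4\Lambda/\epsilon^2$ with probability at most $e^{-\Lambda}$.

Listed in order of collection, the outcomes of these samples are i.i.d. Bernoulli, say with mean $p$. The mean $\hat p_j$ of the first $j$ satisfies $j\,\mathrm{kl}(\hat p_j,p)\le\Lambda$ except with probability $2e^{-\Lambda}$. Comparison with the Rényi divergence of order $1/2$ gives
$$\mathrm{kl}(\hat p,p)\ge-2\ln\cos\big(\phi(\hat p)-\phi(p)\big)\ge\big(\phi(\hat p)-\phi(p)\big)^2.$$
A union bound over $j\le MT$ and the $2N$ parameters shows that $\theta\notin\mathcal C$ has probability at most $6NMTe^{-\Lambda}\le1/T$. The second claim holds because $\sin^2$ is 1-Lipschitz. ∎

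## Appendix B: Proof of Theorem 1

For (iii), run the warm-up with $\epsilon=(MT)^{-1/3}$ and then follow $\pi_{\theta'}$ for any $\theta'\in\mathcal C$. By Lemmas 1 and 2, the regret is at most $2N(\tau+1)+2TK\epsilon/\gamma^2+2N/\gamma+K$.

We prove (i) and (ii) together, with (i) being the case $w=1$. Constants may depend on $N$ and $w$.

### Step 1: The instance

Channel 1 has states $0,\dots,w$. From $0$ it moves to $0$ or $1$ with equal probability. It then moves deterministically along $1\to2\to\dots\to w\to0$. State $0$ pays $0$, state $1$ pays $1$, and any other state pays $1/2$.

Call slot $t$ *free* if $X^1_{t-1}=w$, and *busy* otherwise. Given its previous state, channel 1 has mean reward $0$ in free slots and $1/2$ in busy slots. The gaps between free slots are i.i.d. copies of a variable $G$ with $\Pr(G=w+j)=2^{-j}$ for $j\ge1$. Put
$$y=2^{-w-2},\quad \mu=\mathbb E2^{-G}=\frac{2^{-w}}3,\quad \psi=\frac1{1+y/4},\quad \kappa=\frac\psi{1-\mu},\quad g=\frac{\psi y}4,\quad p^*=\frac{1+g-\psi y}2.$$
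Then $\kappa\le6/5$ and $5/11\le p^*<1/2$. The other channels are as follows.

- Channel 2 has $(\theta_{01},\theta_{11})=(1/4,3/4)$ and rate $1/4$.
- Channel 3 is memoryless with mean $p^*\pm\delta$ and rate $1/4$, where $\delta\le1/20$. We denote the two hypotheses by $+$ and $-$.
- There are $K-1$ *strong* channels of rate $1$ and $N-K-2$ *weak* channels of rate $1/10$. All are memoryless with mean $1/2$.

Write an agent's belief about channel 2 as $(1+x_t)/2$. Then $x_t=\pm2^{-j}$ if the channel was last seen good or bad, respectively, $j$ slots ago. Before its first observation, $x_t=0$.

### Step 2: The cost of each action

Let $u(x)=\kappa x+\psi(-x-y)_+$ and $U(x)=\mathbb E\,u(2^{-G}x)$. Since $2^{-G}\le2y$, we have $U(x)=\kappa\mu x$ for $x\ge-1/2$. Also, $U(-1)=-\kappa\mu+\psi y/2$. For $|x|\le1/2$, substitution gives
$$x+\tfrac{1+x}2U(1)+\tfrac{1-x}2U(-1)=g+\kappa x,\qquad 2p^*-1+U(x)=g+\kappa x-\psi(x+y).\tag{3}$$

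Let $\omega_t\ge0$ be the waiting time from $t$ to the first free slot at or after $t$, and define
$$\Phi_t=\tfrac18\,\mathbb E\big[u(2^{-\omega_t}x_t)\mid X^1_{t-1},x_t\big].$$
We have $|\Phi_t|\le\kappa/16\le3/40$. Let $\bar r_t=K/2$ in busy slots and $\bar r_t=(K-1)/2+(1+g)/8$ in free slots. Let $r^*_t(A)$ be the mean reward of action $A$ at $\delta=0$, given $X^1_{t-1}$ and $x_t$. Define its cost by
$$\Delta_t(A)=\bar r_t+\Phi_t-r^*_t(A)-\mathbb E[\Phi_{t+1}\mid X^1_{t-1},x_t,A].$$

An action is *regular* if it consists of all strong channels, together with channel 1 in a busy slot or with channel 2 or 3 in a free slot. The regular action in a busy slot has cost $0$, because $x_{t+1}=x_t/2$ and $\omega_{t+1}=\omega_t-1$. By (3), the costs in a free slot are
$$\tfrac\psi8(-x_t-y)_+\ \text{ for channel 2},\qquad \tfrac\psi8(x_t+y)_+\ \text{ for channel 3}.\tag{4}$$

Every irregular action costs at least $1/20$. There are three cases.

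- In a busy slot, it loses at least $1/2-3/16$ in reward and gains at most $3/20$ in $\mathbb E\Phi_{t+1}$.
- In a free slot, replacing channel 3 by channel 1 or a weak channel loses at least $5/44-1/20$ and leaves $\mathbb E\Phi_{t+1}$ unchanged.
- In a free slot, omitting $j\ge1$ strong channels loses at least $j/2+1/10-3(j+1)/16\ge9/40$ relative to the regular action with channel 3. It gains at most $3/20$.

A nonzero $|x_t+y|$ is at least $y/2$. Hence every cost is either $0$ or at least $\Delta_0=\psi y/16$. Call a slot *costly* for an agent if its action has positive cost.

Telescoping $\Phi_t$ shows that, under hypothesis $\pm$, any agent has expected reward
$$\mathbb E\sum_t\bar r_t-\mathbb E\sum_t\Delta_t(A_t)\pm\frac\delta4\,\mathbb E\,\#\{t:3\in A_t\}+O(1).\tag{5}$$

### Step 3: Two reference policies

An agent that senses channel 1 in slot 1 and then acts regularly always knows which slots are free. Let $\pi_-$ and $\pi_+$ be such policies. In free slots, $\pi_-$ chooses channel 3 exactly when $x_t<-y$, and $\pi_+$ exactly when $x_t\le-y$. By (4), neither incurs any cost after slot 1. Let $f_\pm$ be their expected numbers of uses of channel 3. These do not depend on the hypothesis.

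Consider successive observations of channel 2 under $\pi_\pm$. A good one is followed by a bad one with probability $(1-\mu)/2$. After a bad one, a single free slot goes to channel 3 with probability $q_-=1/2$ or $q_+=3/4$, and otherwise none does. The lag $G'$ to the next observation then satisfies
$$\mathbb E2^{-G'}=\mu-(1-\mu)e_\pm,\qquad e_-=y,\quad e_+=5y/4.$$
That observation is therefore good with probability $(1-\mu)(1+e_\pm)/2$.

It follows that a long-run fraction $1/(2+e_\pm)$ of these observations is bad. Channel 3 thus receives a fraction $q_\pm/(2+e_\pm+q_\pm)$ of the free slots. This equals $1/(5+2y)$ for $\pi_-$ and the larger number $3/(11+5y)$ for $\pi_+$. Free slots have density $1/(w+2)$, so there are constants $c_1>0$ and $T_0$ such that
$$f_+-f_-\ge4c_1T\qquad(T\ge T_0).\tag{6}$$

Now fix a protocol. Let $n_\pm$ be its expected number of uses of channel 3 under $\pm$, and let $C_+$ be its expected number of costly slots under $+$. Both are averaged over agents. Comparing with $\pi_\pm$ in (5) gives
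$$\mathrm{Reg}_+\ge\Delta_0C_++\tfrac\delta4(f_+-n_+)-O(1),\qquad \mathrm{Reg}_-\ge\tfrac\delta4(n_--f_-)-O(1).\tag{7}$$

### Step 4: A transcript containing the server's information

Let $\mathcal E$ consist of all random seeds and, at every agent, the paths of all channels except channel 3. Its law is the same under both hypotheses. Given $\mathcal E$, the only randomness is in the i.i.d. bits $Y_{m,t}=X^3_{m,t}$.

Call slot $t$ *exposed* for agent $m$ if one of its slots $t-w,\dots,t$ is costly. Put $O_{m,t}=(Z_{m,t},Y_{m,t})$ in exposed slots and $O_{m,t}=\emptyset$ otherwise. These symbols form the *transcript*.

By induction on $t$, the transcript and $\mathcal E$ determine the server's information and hence its rules. Indeed, they determine the action in every exposed slot. In other slots the action is regular, so the use of every channel except 2 and 3 is known.

It remains to consider successive observations of channel 2 or 3 in slots $t'<t\le t'+w$. These slots cannot both be free, so one is costly. Then $t$ is exposed, and $O_{m,t}$ and $\mathcal E$ reveal both observations. Successive observations determine all other reports.

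### Step 5: Synchronization

A *pattern* for an agent consists of four successive free slots $s_1<s_2<s_3<s_4$, with all gaps equal to $w+1$, such that channel 2 has states $1,1,0$ at $s_1,s_2,s_3$. Call $\mathcal E$ *good* if, for every agent, every $\ell$ consecutive slots in $[1,T]$ contain the interval $[s_1-1,s_4]$ of a pattern.

From any state, a pattern occurs within a bounded time with probability bounded below. We can therefore choose $\ell=\Theta(\Lambda)$ so that $\Pr(\mathcal E\text{ is not good})\le c_1$. Put $\eta=10\delta(\ell+1)$.

**Claim.** *Condition on a good $\mathcal E$ and on the transcript before slot $t$. The pairs $(O_{m,t},A_{m,t})$ are independent across agents. For each agent, their probabilities under the two hypotheses have ratio in $[e^{-\eta},e^\eta]$.*

*Proof.* Fixing the transcript fixes all rules through slot $t$. The event that this transcript occurs is then an intersection of events, each involving the bits of one agent. This proves independence.

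Fix an agent. If $t>\ell$, take a pattern in $[t-\ell,t-1]$. There are two cases, distinguished by the transcript.

Suppose first that some slot $s\in[s_1,s_4]$ is exposed. Then $Z_{s+1}$ is known. The constraints from slots up to $s$ involve only bits up to $s$. Given these constraints, the later ones involve only later bits. Set $\sigma=s+1$.

Otherwise no slot in $[s_1-1,s_4]$ is costly. Channel 2 is not sensed in the busy slot $s_1-1$, so $x_{s_1}\ge-1/4$. Whether or not it is sensed at $s_1$, we get $x_{s_2}\ge-y/2$. Now (4) forces three actions:

- channel 2 is sensed at $s_2$ and is good;
- channel 2 is sensed at $s_3$ and is bad;
- channel 3 is sensed at $s_4$, because $x_{s_4}=-2y$.

Channel 1 was last sensed at $s_4-1$, and the strong channels at $s_4$. Weak channels are sensed only in exposed slots. Thus $Z_{s_4+1}$ is a known function of $Y_{s_4}$. The constraints from slots up to $s_4$ involve only bits before $s_4$. Set $\sigma=s_4$.

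If $t\le\ell$, set $\sigma=1$. In every case, the conditioning event is the product of a condition on the bits before $\sigma$ and a condition on $Y_\sigma,\dots,Y_{t-1}$. On this event, $(O_t,A_t)$ is a function of the at most $\ell+1$ bits $Y_\sigma,\dots,Y_t$.

Since $p^*\pm\delta\in[0.4,0.6]$, each bit has log-likelihood ratio at most $5\delta$ in absolute value. Normalizing by the probability of the condition at most doubles the resulting bound. ∎

### Step 6: Conclusion

Assume $\eta\le1$. Let $P$ and $Q$ be the conditional laws of $O_{m,t}$ in the claim under $+$ and $-$. Then $|P-Q|\le2\eta Q$ pointwise, and so
$$|P(\emptyset)-Q(\emptyset)|\le2\eta\min\{Q(\emptyset),\,1-Q(\emptyset)\}.$$
Consequently,
$$\mathrm{KL}(P\|Q)\le\sum_o\frac{(P(o)-Q(o))^2}{Q(o)}\le8\eta^2\big(1-Q(\emptyset)\big)\le22\eta^2\big(1-P(\emptyset)\big).$$
Each costly slot exposes at most $w+1$ slots. By the chain rule, the divergence between the transcript laws, integrated over good $\mathcal E$, is at most $22(w+1)\eta^2MC_+$. Pinsker's inequality, Jensen's inequality and the claim applied to $A_{m,t}$ now give
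$$\frac{n_+-n_-}T\le c_1+2\eta+\sqrt{11(w+1)\eta^2MC_+}.\tag{8}$$

Choose $\delta=c_2(MT\ell^2)^{-1/3}$ with a small constant $c_2$. After increasing $T_0$, we have $\delta\le1/20$, $\eta\le1$ and $2\eta\le c_1$ for all $M$ and all $T\ge T_0$.

If the square root in (8) is at most $c_1$, then (6)–(8) give $\mathrm{Reg}_++\mathrm{Reg}_-\ge c_1\delta T/4-O(1)$.

Otherwise $C_+\ge c_3/(M\delta^2\ell^2)=c_3c_2^{-3}\delta T$, where $c_3>0$ does not depend on $c_2$. For small $c_2$ this gives $\Delta_0C_+\ge\delta T$. Then (7) yields $\mathrm{Reg}_+\ge3\delta T/4-O(1)$.

In both cases (2) follows. For $T<T_0$, it holds after enlarging $C$. ∎

## Appendix C: Proof of Theorem 2

Write $a=N/\gamma^2$. Since $M\le T$, we have $B\le L\le T$.

### Step 1: Concentration

Given everything before an idle period, each channel's law in the first working slot is within $(1-\gamma)^H\le e^{-\Lambda}$ of its ideal law in total variation. The real and ideal runs can thus be coupled to agree in all working slots, except with probability $MNTe^{-\Lambda}\le1/T$. We analyze the ideal run on the event of Lemma 2.

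Condition on the start of an epoch with parameter $\theta'$, and imagine the epoch continued for $T$ working slots. By (1), $M(\bar R_t-F_t(\theta';\theta))$ is the sum of two parts.

- The first is a centered sum of at most $2MT/L$ independent terms, one per agent and block. Before centering, each has absolute value at most $N/\gamma+LK\epsilon/\gamma^2\le2a\sqrt L$.
- The second is a martingale with at most $MT$ increments, each bounded by $a$.

By the Hoeffding and Azuma inequalities, the total is at most $6a\sqrt{2MT\Lambda}\le M\alpha$ in absolute value, except with probability $4e^{-2\Lambda}$. A union bound shows that, with probability at least $1-1/T$,
$$|\bar R_t-F_t(\theta';\theta)|\le\alpha\qquad\text{in every epoch and for all }t\le T.\tag{9}$$
Assume (9). Then $\theta$ is never deleted, so $\rho(\theta')\ge\rho(\theta)$ in every epoch.

### Step 2: The loss in one epoch

Suppose the epoch has $t$ working slots. Let $t'$ be the last report that did not end it, or $0$ if there is none. Then $\bar R_{t'}\ge t'\rho(\theta')-\beta$ and $t-t'\le B$.

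These last $t-t'$ slots meet at most two blocks. By Lemma 1,
$$F_t(\theta';\theta)-F_{t'}(\theta';\theta)\ge(t-t')\rho(\theta')-2a-aB\epsilon.$$
Since $B\epsilon\le(T/M)^{1/4}$, we have $2a+aB\epsilon\le\alpha$. Applying (9) twice gives
$$\bar R_t\ge t\rho(\theta)-\beta-3\alpha.\tag{10}$$

### Step 3: Polynomial approximation

Fix $\theta'$ and $t\le T$, and view $F_t(\theta';\theta'')$ as a function of $\varphi=\phi(\theta'')\in\mathbb R^{2N}$.

The policy is fixed, so the reward of a block is a fixed function of the channel paths. These paths start from the all-zero state and contain at most $N(H+L)$ transitions in total. Their probability is a product of factors $\sin^2\varphi_i$ and $\cos^2\varphi_i$. Thus $F_t$ extends to an entire function of $\varphi$.

For complex $z$,
$$|\sin z|^2+|\cos z|^2=\cosh(2\operatorname{Im}z)\le e^{2(\operatorname{Im}z)^2}.$$
Put $r=(N(H+L))^{-1/2}$. If every $|\operatorname{Im}\varphi_i|\le r$, the absolute values of the path weights sum to at most $e^2$. Hence $|F_t|\le e^2KT$ there.

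For real $v$ with $\|v\|_\infty\le\epsilon=qr$, apply Cauchy's estimate to $z\mapsto F_t(\phi(\theta)+zv)$ on $|z|\le1/q$. Its $j$th Taylor coefficient is a homogeneous polynomial of degree $j$ in $v$, of absolute value at most $e^2KTq^j$. Truncating at degree $k$ leaves an error of at most
$$2e^2KTq^{k+1}\le4K\sqrt{T/M}\le\alpha.$$
So, on the initial set $\mathcal C$, every function $F_t(\theta';\cdot)$ is within $\alpha$ of a polynomial of degree at most $k$ in $\varphi$. These polynomials form a space of dimension $d$.

### Step 4: The number of epochs

Suppose that $J$ epochs end by elimination. In particular, $J\le T$. Let their parameters be $\theta_j$ and their working lengths $t_j$, and define
$$G_j(\theta'')=F_{t_j}(\theta_j;\theta'')-F_{t_j}(\theta_j;\theta).$$
Lemma 1 with zero parameter error gives
$$F_{t_j}(\theta_j;\theta_j)\ge t_j\rho(\theta_j)-\lceil T/L\rceil N/\gamma\ge t_j\rho(\theta_j)-\alpha.$$
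The stopping test and (9) then give $G_j(\theta_j)\ge\beta-2\alpha$. The deletion rule and (9) give $|G_j(\theta_i)|\le2\alpha$ for $i>j$.

Let $P_j$ approximate $G_j$ as in Step 3. Then
$$P_j(\theta_j)\ge3\alpha\sqrt J,\qquad |P_j(\theta_i)|\le3\alpha\ \ (i>j),\qquad |P_j(\theta_i)|\le KT+\alpha\le3\alpha T\ \ (\text{all }i).$$
The vectors $v_j=(P_j(\theta_i)/3\alpha)_{i\le J}\in\mathbb R^J$ span a space of dimension at most $d$. Put $\Sigma_j=I+\sum_{i<j}v_iv_i^\top$.

For the $j$th coordinate vector $e_j$, we have $e_j^\top\Sigma_je_j\le J$ and $(e_j^\top v_j)^2\ge J$. By Cauchy–Schwarz, $v_j^\top\Sigma_j^{-1}v_j\ge1$, so $\det\Sigma_{j+1}\ge2\det\Sigma_j$. On the other hand, $\Sigma_{J+1}-I$ has rank at most $d$ and trace at most $J^2T^2\le T^4$. Therefore $2^J\le(1+T^4)^d$, contradicting the choice of $J$. There are thus at most $J$ epochs.

### Step 5: Total regret

Combine Lemma 1 and (10) with the warm-up, the idle slots and the three failure events:
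$$\mathrm{Reg}(T)\le N/\gamma+2N(\tau+1)+KH(T/L+J)+J(\beta+3\alpha)+3K.$$
Here $\tau=O\big(N\gamma^{-2}\Lambda^2(MT)^{1/(k+1)}\sqrt{T/M}\big)$ and $J=O(d\Lambda)$. Substitution proves the theorem. ∎

## Appendix D: Proof of Theorem 3

Take $\nu<1/4$. For any dynamics, the Whittle index satisfies
$$\nu_nb\le W_n(b)\le\nu_n\max\{b,\theta^n_{01},\theta^n_{11}\}.\tag{11}$$
The lower bound follows from convexity of the value function, since observing cannot reduce future value. The upper bound holds because a larger subsidy exceeds every present and future expected reward. Both arguments apply to the discounted index, whose limit is the average-reward index [2]. Also, $W_n(b)=\nu_nb$ when $b\in\{\theta^n_{01},\theta^n_{11}\}$ [2].

As before, a slot is free if channel 1 was good in the preceding slot. With known dynamics, the Whittle policy starts on channel 1. It then senses channel 2 in free slots and channel 1 otherwise. From slot 2 on, this maximizes the expected reward even given all previous states, and slot 1 is also played optimally. The policy is therefore optimal. Any agent loses at least $\nu/2$ in expectation in each free slot where it does not sense channel 2.

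### Step 1: Safe draws prevent learning

Call a draw *safe* if $\hat\theta^1_{01}>2\nu$, and suppose all draws so far are safe.

If channel 1 is not sensed, then (11) shows that its belief is at most $\nu$. Its next belief exceeds $2\nu(1-\nu)>\nu$, so it is sensed next. It is also sensed directly after being seen bad. In particular, channels 2 and 3 are never sensed in consecutive slots.

### Step 2: All draws are safe with positive probability

List the outcomes of channel 1's samples starting from state $0$, in order of collection. They form a sequence of fair bits, which we extend independently if it is finite. Let $S_j$ be the sum of the first $j$. The event
$$E=\{S_j\ge j/4\text{ for all }j\}$$
has probability $p_0>0$, since the random walk $S_j-j/4$ has positive drift. This probability does not depend on $M$ or $\nu$.

If the server holds $j$ such samples and $S_j\ge j/4$, a draw is unsafe with probability
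$$\Pr\big(\mathrm{Bin}(j+1,2\nu)\ge S_j+1\big)\le\zeta^{j+1},\qquad \zeta=2(2\nu)^{1/4}.$$

Given the past, agent 1's first channel is bad in the next two slots with probability at least $1/4$. If that happens and the draws stay safe, Step 1 produces a new sample from state $0$ within three slots. Hence the expected number of slots that begin with exactly $j$ samples and no earlier unsafe draw is at most $12$.

There is at most one draw per slot, so
$$\Pr(E\text{ and some draw is unsafe})\le12\sum_{j\ge0}\zeta^{j+1}.$$
Fix $\nu$ small enough that this is at most $p_0/2$. For every $M$, all draws are then safe with probability at least $p_0/2$.

### Step 3: Linear regret

Fix $M$. At the start of each episode, generate four independent uniform variables. Use them as the draws for channels 2 and 3 as long as those channels have no samples. Call the episode *misleading* if both variables for channel 2 are below $1/2$ and both for channel 3 are above $1/2$. This has conditional probability $1/16$.

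By time $T$, only $O(\log T)$ episodes are cut short. Planned lengths are $O(\sqrt T)$, and there are $o(T)$ episodes. Each planned length is fixed before its draw. A martingale variance bound therefore shows that misleading episodes occupy $T/16+o(T)$ slots, in probability.

Given everything known at the start of slot $t$, slot $t+2$ is free for a given agent with probability at least $1/4$. Apply the martingale law of large numbers separately to even and odd $t$, and discard $o(T)$ slots near episode boundaries. Each agent then has at least $T/64-o(T)$ free slots in misleading episodes, in probability, none of them the first slot of its episode.

Suppose all draws are safe, so the uniform variables are always used. In each such slot, every belief lies between its channel's two drawn transition probabilities. By (11), $W_2<\nu/2<W_3$, so channel 2 is not sensed. Consequently,
$$\liminf_{T\to\infty}\frac{\mathrm{Reg}(T)}T\ge\frac{p_0}2\cdot\frac1{64}\cdot\frac\nu2>0.\qquad∎$$

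## References

[1] J. Tong, X. Li, L. Fu, J. Zhang, and K. B. Letaief, "A federated online restless bandit framework for cooperative resource allocation," arXiv:2406.07992, 2024.

[2] K. Liu and Q. Zhao, "Indexability of restless bandit problems and optimality of Whittle index for dynamic multichannel access," *IEEE Trans. Inf. Theory*, vol. 56, no. 11, pp. 5547–5567, 2010.

[3] S. Filippi, O. Cappé, and A. Garivier, "Regret bounds for opportunistic channel access," arXiv:0908.0319, 2009.

[4] S. Wang, L. Huang, and J. C. S. Lui, "Restless-UCB, an efficient and low-complexity algorithm for online restless bandits," in *NeurIPS*, 2020.

[5] O. Barak, T. Gafni, S. Ginzach, and K. Cohen, "Learning the myopic policy in restless bandits with unknown Markovian dynamics," arXiv:2612.03635, 2026.

[6] R. Ortner, D. Ryabko, P. Auer, and R. Munos, "Regret bounds for restless Markov bandits," in *ALT*, 2012, pp. 214–228.

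[7] Y. H. Jung, M. Abeille, and A. Tewari, "Thompson sampling in non-episodic restless bandits," arXiv:1910.05654, 2019.

[8] Z. Zhuo, A. Gupta, and V. Nagarajan, "Learning Markov decision processes under fully bandit feedback," arXiv:2602.02260, 2026.

[9] N. Cesa-Bianchi, G. Lugosi, and G. Stoltz, "Regret minimization under partial monitoring," *Math. Oper. Res.*, vol. 31, no. 3, pp. 562–580, 2006.

[10] Y. Seldin, P. Bartlett, K. Crammer, and Y. Abbasi-Yadkori, "Prediction with limited advice and multiarmed bandits with paid observations," in *ICML*, 2014.

[11] N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, and R. E. Schapire, "Contextual decision processes with low Bellman rank are PAC-learnable," in *ICML*, 2017.

[12] D. Russo and B. Van Roy, "Eluder dimension and the sample complexity of optimistic exploration," in *NeurIPS*, 2013.
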